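# On Every Data Set, Regularized Fuzzy c-Means Converges Almost Surely to a Strict Local Minimum for All but Finitely Many Fuzzifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of fuzzy c-means (FCM) ends in an alternative: the algorithm finds a local minimum or a saddle point. We remove the second possibility without any assumption on the data. Let an arbitrarily small $\varepsilon>0$ be added to the squared distances, as in the analysis of Höppner and Klawonn. For every data set and all but finitely many fuzzifiers $m$, FCM then converges linearly to a strict local minimum from almost every initialization. The same holds for noise clustering and possibilistic c-means. It also holds for the Gustafson-Kessel algorithm on full-dimensional data, unless a norm matrix diverges. For $\varepsilon=0$ and full-dimensional data with at least $c$ distinct points, the FCM result remains true unless a limit prototype lies on a data point. If $m<3$, two limit prototypes must even lie on the same data point. Two examples, in which a saddle point attracts an open set, show that neither the exceptional fuzzifiers nor this last exception can be omitted.

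**Keywords:** fuzzy clustering, fuzzy c-means, fuzzifier, convergence, attractive fixed point, saddle point, Ax's theorem

## 1 Introduction

Given data $X=(x_1,\dots,x_n)$ in $\mathbb R^{\mathrm{DIM}}$, with repetitions allowed, the fuzzy c-means algorithm looks for $c\ge2$ prototypes $\mathbf p=(p_1,\dots,p_c)$ and memberships $U=[u_{ij}]$ that minimize

$$\sum_{j=1}^n\sum_{i=1}^c u_{ij}^m\,d_{ij}(\mathbf p),\qquad d_{ij}(\mathbf p)=\|x_j-p_i\|^2+\varepsilon, \tag{1}$$

subject to

$$u_{ij}\ge0,\qquad \sum_i u_{ij}=1. \tag{2}$$

Here $m>1$ is the fuzzifier. The classical algorithm has $\varepsilon=0$. Höppner and Klawonn [14] take a small $\varepsilon>0$, which avoids a case distinction for vanishing distances. The algorithm minimizes (1) in $U$ and in $\mathbf p$ in turn. We call a fixed point of this iteration a *saddle point* if it is not a local minimum.

Bezdek's original theorem [4] asserted convergence to a local minimum, at least along subsequences. Counterexamples of Tucker and Sabin forced the weaker conclusion "local minimum or saddle point" [5]; see [11] for a later proof. Convergence is linear near a minimum with positive definite Hessian [12], and second-order tests can be applied to a computed solution [15]. Höppner and Klawonn showed that an attractive fixed point is never a saddle point and gave a sufficient condition for attractivity. They noted that few cases of convergence to a saddle point are known, but that it is hard to tell whether it has happened.

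In general optimization, random initialization is known to avoid saddle points with a negative Hessian eigenvalue, provided the iteration is smooth and its Jacobian is nonsingular almost everywhere [18, 19]. This says nothing about saddle points with a singular, positive semidefinite Hessian. We shall see that FCM has such points and that they can attract open sets. The usual remedy is to perturb the data, but a theorem on generic data does not cover any given data set, such as one with integer values, ties or symmetries.

We show that the single number $m$ already provides all the perturbation that is needed. For $\varepsilon>0$ and **every** data set, only finitely many fuzzifiers admit a degenerate fixed point. For all other $m$, Bezdek's original assertion holds from almost every initialization, for the whole sequence and with a linear rate. We obtain corresponding results, under the conditions listed in section 2, for the main derivatives of FCM. For $\varepsilon=0$ there is a further obstruction, caused by prototypes that land on data points, and it can persist over an interval of fuzzifiers.

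The main tool is Ax's transcendence theorem [2]. Wang [21] combined it with analytic curve selection to prove that homoscedastic Gaussian mixtures have finitely many critical points, and [1, 20] extended this to all Gaussian mixtures. We use the same combination. However, finiteness does not exclude degenerate saddle points, so we apply it along a curve on which the exponent varies. Transcendence properties of generic powers were derived from Ax's theorem in [3].

Section 2 describes the algorithms in a common form, and section 3 collects the basic properties of their fixed points. Section 4 proves nondegeneracy. Section 5 contains the convergence theorems, section 6 the two examples, and section 7 the conclusion. All proofs are given in the appendices.

## 2 Fuzzy Clustering Algorithms

A *distance model* consists of an open semialgebraic set $\mathcal P\subset\mathbb R^k$ and finitely many positive rational functions $d_{ij}$ on $\mathcal P$. Rational functions have real coefficients and denominators that do not vanish on their domain. The entries with the same index $j$ form a *column*. Columns may have different lengths. Throughout, $\alpha=1/(m-1)$.

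Minimizing $\sum u_{ij}^md_{ij}$ under (2) gives the *probabilistic* memberships and the reformulated objective function $J$ [13]:

$$u_{ij}=\Big(\frac{\lambda_j}{d_{ij}}\Big)^{\alpha},\qquad \lambda_j=\Big(\sum_i d_{ij}^{-\alpha}\Big)^{-1/\alpha},\qquad J=\sum_j\lambda_j. \tag{3}$$

Minimizing $\sum(u_{ij}^md_{ij}-mu_{ij})$ over $u_{ij}\ge 0$ gives the *unnormalized* memberships of [14]:

$$u_{ij}=\Big(\frac{\lambda_j}{d_{ij}}\Big)^{\alpha},\qquad \lambda_j=1,\qquad J=(1-m)\sum_{i,j}d_{ij}^{-\alpha}. \tag{4}$$

In both cases we write $\mathcal U(\mathbf p)=[u_{ij}]$ and use the weights

$$w_{ij}=u_{ij}^m=u_{ij}\lambda_j/d_{ij}. \tag{5}$$

We call the model *regular* if $\mathcal P$ is connected and, for all positive weights $w$, the function $\sum w_{ij}d_{ij}$ has exactly one critical point $\pi(w)$, which is a global minimum with positive definite Hessian. By the implicit function theorem, $\pi$ is analytic. One iteration of the algorithm is then the analytic map

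$$\Phi:\mathcal P\to\mathcal P,\qquad \Phi(\mathbf p)=\pi(w(\mathbf p)).$$

**Lemma 1** *Let $\varepsilon>0$ and $\eta_i>0$ be constants. The following algorithms are given by regular models, with memberships (3) except in item 4.*

1. *FCM, with $d_{ij}$ as in (1).*
2. *Noise clustering [6], where a positive constant is appended to each FCM column.*
3. *Possibilistic c-means (PCM) [17], with one column $(\|x_j-p_i\|^2+\varepsilon,\ \eta_i)$ for every pair $(i,j)$.*
4. *The possibilistic variant of [14], with memberships (4) and $d_{ij}=\|x_j-p_i\|^2/\eta_i+1$.*
5. *The Gustafson-Kessel algorithm (GK) [10], if $X$ affinely spans $\mathbb R^{\mathrm{DIM}}$. Here $d_{ij}=(x_j-v_i)^\top H_i(x_j-v_i)+\varepsilon$, with $H_i$ positive definite and $\det H_i=1$.*
6. *Its axis-parallel variant (AGK) [16], with diagonal $H_i$, if no coordinate is constant on $X$.*

## 3 Fixed Point Iteration

For a direction $\xi\in\mathbb R^k$ put $\ell_{ij}=\xi^\top\nabla d_{ij}/d_{ij}$. Let $\bar\ell_j=\sum_iu_{ij}\ell_{ij}$ in case (3) and $\bar\ell_j=0$ in case (4). Define symmetric matrices $A$ and $B$ by

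$$A=\sum_{i,j}w_{ij}\nabla^2d_{ij},\qquad \xi^\top B\xi=\sum_{i,j}\lambda_ju_{ij}(\ell_{ij}-\bar\ell_j)^2. \tag{6}$$

The next lemma collects facts that are familiar for FCM [12, 14, 15].

**Lemma 2** *In every distance model,*

$$\nabla J=\sum_{i,j}w_{ij}\nabla d_{ij},\qquad \nabla^2J=A-(\alpha+1)B. \tag{7}$$

*In a regular model, the fixed points of $\Phi$ are the critical points of $J$, and $J(\Phi(\mathbf p))<J(\mathbf p)$ at all other points. At a fixed point, $A$ is positive definite and*

$$D\Phi=I-A^{-1}\nabla^2J=(\alpha+1)A^{-1}B. \tag{8}$$

A critical point is *degenerate* if $\nabla^2J$ is singular there. A fixed point is *attractive* if $\Phi$ is a contraction, in some norm, on a neighbourhood of it. A sequence that converges to an attractive fixed point does so at least linearly.

Degeneracy occurs for very simple data. Take FCM with $X=\{\pm e_1,\pm e_2\}\subset\mathbb R^2$, $c=2$, $m=2$ and $\varepsilon<1$. For $\mathbf p=(a,-a)$ and $t=1+\varepsilon+\|a\|^2$, formula (3) gives

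$$J=2t-4+4(1+\varepsilon)/t .$$

Since $J$ is invariant under $(p_1,p_2)\mapsto(-p_2,-p_1)$, the whole circle $t^2=2(1+\varepsilon)$ consists of fixed points. None of them is attractive. We show next that such behaviour requires a special fuzzifier.

## 4 Nondegenerate Fixed Points

We need two published tools. The first is [2, Theorem 3], stated for analytic functions.

**Theorem 1 (Ax)** *Let $f_1,\dots,f_s$ be real analytic functions on an open ball. Suppose that no nontrivial rational linear combination of them is constant. Then*

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(f_1,\dots,f_s,e^{f_1},\dots,e^{f_s})\ \ge\ s+\max\operatorname{rank}D(f_1,\dots,f_s).$$

The second is the o-minimality of the real exponential field [22]. A set is *definable* if it is described by a first-order formula in real constants, $+$, $\cdot$, $<$ and $\exp$. We use the following consequences [7, 8].

- **(O1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A discrete definable set is finite. Definable sets are measurable, and those with empty interior are Lebesgue null.
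- **(O2)** In a definable family of finite sets, the cardinalities are bounded.
- **(O3)** If a definable set in $\mathbb R\times\mathbb R^k$ has infinite projection to $\mathbb R$, it contains the graph of an analytic map on an open interval.

By (5), the fixed point equations can be written so that $m$ occurs only in the relations $u_{ij}=(\lambda_j/d_{ij})^\alpha$. In the Hessian (7), on the other hand, $\alpha$ occurs as a coefficient. A degenerate fixed point therefore gives an algebraic equation for $\alpha$ in terms of the prototypes, the memberships and the $\lambda_j$. The following lemma shows that this cannot persist as $\alpha$ varies. Powers, logarithms and quotients of vectors are taken componentwise.

**Lemma 3** *Let $\Omega\subset\mathbb R^k$ be open and semialgebraic. Let $g:\Omega\to\mathbb R_{>0}^N$ and $F:\Omega\times\mathbb R_{>0}^N\to\mathbb R^k$ be rational, and put*

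$$M(x,y,\tau)=F_x(x,y)+\tau F_y(x,y)\operatorname{diag}\big(y/g(x)\big)Dg(x).$$

*There are only finitely many $\alpha\in\mathbb R$ for which the system*

$$F(x,y)=0,\qquad y=g(x)^\alpha$$

*has a solution at which $\tau\mapsto\det M(x,y,\tau)$ is a nonzero polynomial with root $\alpha$.*

**Theorem 2** *Fix a distance model and memberships (3) or (4). For all but finitely many $m>1$, every critical point of $J$ at which $A$ is nonsingular is nondegenerate, and there are only finitely many such points.*

The theorem makes no assumption on general position. In particular, it covers fixed points with coinciding prototypes.

## 5 Convergence to Local Minima

### 5.1 Positive Distances

**Theorem 3** *Fix a regular model and memberships (3) or (4). The set $E$ of fuzzifiers for which $J$ has a degenerate critical point is finite. For $m\notin E$ the following hold.*

*(a) $\Phi$ has finitely many fixed points. A fixed point is a local minimum of $J$ if and only if it is attractive, and the minimum is then strict.*

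*(b) Every iteration sequence either converges to a fixed point or eventually leaves every compact subset of $\mathcal P$.*

*(c) The initial prototypes that lead to a saddle point form a null set. So do the initial membership matrices that lead to a saddle point, within the set of positive matrices (satisfying (2) in case (3)).*

Part (a) supplies the converse of [14, Theorem 3] for $m\notin E$. A strict local minimum $\mathbf p$ of $J$ gives a strict local minimum $(\mathbf p,\mathcal U(\mathbf p))$ of the original objective function, because $\mathcal U(\mathbf p)$ is the unique minimizer in $U$.

In all algorithms of Lemma 1, the cluster centres lie in the convex hull of $X$ after one step. Only the norm matrices can therefore escape.

**Corollary 1** *Let $\varepsilon>0$ and let $X$ be any data set. For FCM, noise clustering, PCM and the possibilistic variant of [14], there is a finite set $E$ such that for $m\notin E$ every iteration sequence converges. From an open set of initial prototypes of full measure, it converges linearly to a strict local minimum.*

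*For GK and AGK, under the conditions of Lemma 1 and for $m$ outside a finite set $E$, almost every sequence either converges linearly to a strict local minimum or satisfies $\max_i\|H_i\|\to\infty$.*

*In each case, $|E|$ is bounded in terms of $n$, $c$ and $\mathrm{DIM}$ alone.*

### 5.2 Vanishing Distances

Now consider FCM with $\varepsilon=0$. Call a data point *occupied* if a prototype lies on it. As usual, the membership of an occupied point is shared equally among the prototypes on it, and the point contributes $0$ to $J$. The map $\Phi$ is no longer analytic, and it need not be continuous.

**Theorem 4** *Consider FCM with $\varepsilon=0$, and let $X$ contain at least $c$ distinct points. For all but finitely many $m>1$ the following hold.*

*(a) There are finitely many fixed points, and every iteration sequence converges to one of them.*

*(b) Suppose that $X$ affinely spans $\mathbb R^{\mathrm{DIM}}$. From almost all initial prototypes, either the sequence converges linearly to a strict local minimum of $J$, or its limit occupies a data point. If $m<3$, the second alternative can be replaced by: two prototypes of the limit lie on the same data point.*

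*Moreover, if $n>c$, then for almost every $X\in\mathbb R^{n\cdot\mathrm{DIM}}$ and all but finitely many $m$, no fixed point occupies a data point.*

For $m<3$, almost every run in (b) that ends with $c$ distinct prototypes has thus found a strict local minimum. We do not know whether the same refinement holds for larger $m$.

## 6 FCM Saddle Points That Attract Open Sets

In Sabin's example [5, 14], the initialization is exactly symmetric and a small perturbation leads to a minimum. The next two examples are stable under perturbation of the initialization. The first shows that $E$ cannot be omitted from Corollary 1 and that it can contain the customary value $m=2$.

**Theorem 5** *Let $X\subset\mathbb R$ consist of $-3,-1,0,1,2$ with multiplicities $100,158,701,102,175$. Let $c=2$, $m=2$ and $\varepsilon=1/2$. Then $(-1/\sqrt2,\,1/\sqrt2)$ is a saddle point, and FCM converges to it from a nonempty open set.*

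Rescaling the data gives such an example for every $\varepsilon>0$. The second example shows that Corollary 1 is false for $\varepsilon=0$.

**Theorem 6** *Let $\varepsilon=0$ and $c=5$. There is a data set with eleven distinct points, affinely spanning $\mathbb R^5$, with the following property. For every $m$ in an open interval around $2$, FCM converges from a nonempty open set to a saddle point that has three prototypes on the same data point.*

In this example, two slowly converging prototypes pull the other three along and keep them together. Separating the three at the limit would decrease $J$ to second order, but the iteration never separates them. Thus the constant $\varepsilon$, introduced in [14] for technical convenience, changes what is true about the algorithm.

## 7 Conclusion

We have studied the alternative "local minimum or saddle point" for a fixed data set, using the fuzzifier as the only free parameter. The results are as follows.

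- With $\varepsilon>0$, on every data set and for all but finitely many fuzzifiers, FCM, noise clustering and both possibilistic variants converge almost surely and linearly to a strict local minimum. For GK and AGK on data as in Lemma 1, the only other outcome of positive probability is a diverging norm matrix.
- With $\varepsilon=0$, on spanning data with at least $c$ distinct points, the FCM statement holds unless the limit occupies a data point. For $m<3$, that point must carry at least two prototypes.
- Exceptional fuzzifiers and multiply occupied data points can each produce a saddle point that attracts an open set.

## A Proofs

**Proof of Lemma 1:** In items 1–4, $\sum w_{ij}d_{ij}$ is a strictly convex quadratic function on $\mathbb R^{c\cdot\mathrm{DIM}}$.

For GK write $H_i=L_i\Delta_iL_i^\top$, with $L_i$ unit lower triangular and $\Delta_i$ positive diagonal. Eliminate the last entry of $\Delta_i$ by $\det\Delta_i=1$. These are global coordinates on a convex semialgebraic domain, and $d_{ij}$ is rational in them.

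Consider one cluster, with total weight $W$, weighted mean $\bar x$ and scatter matrix $S=\sum_jw_j(x_j-\bar x)(x_j-\bar x)^\top$. Since $X$ spans, $S$ is positive definite. We have

$$\sum_jw_jd_j=\operatorname{tr}(HS)+W(v-\bar x)^\top H(v-\bar x)+\varepsilon W .$$

The only critical point is $v=\bar x$, $H=\gamma S^{-1}$ with $\gamma=(\det S)^{1/\mathrm{DIM}}$. It is a global minimum by the inequality of arithmetic and geometric means. At this point the Hessian in $v$ is $2WH$ and the mixed derivatives vanish. Along $H=\gamma S^{-1/2}e^{tZ}S^{-1/2}$, with $Z\ne0$ symmetric and traceless, the second derivative is $\gamma\operatorname{tr}Z^2>0$.

For AGK, replace $S$ by its diagonal and take $Z$ diagonal. ■

**Proof of Lemma 2:** The derivative of $\log\lambda_j$ in direction $\xi$ is $\bar\ell_j$. With (5), differentiation of (3) or (4) gives the formula for $\nabla J$. From $w_{ij}=(\lambda_j/d_{ij})^{\alpha+1}$ we obtain

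$$Dw_{ij}\,\xi=-(\alpha+1)\,w_{ij}(\ell_{ij}-\bar\ell_j). \tag{9}$$

By (5) and (6),

$$B\xi=\sum_{i,j}w_{ij}(\ell_{ij}-\bar\ell_j)\nabla d_{ij}. \tag{10}$$

This proves (7).

In a regular model, $\nabla J(\mathbf p)=0$ says that $\mathbf p$ is the critical point $\pi(w(\mathbf p))$, that is, $\mathbf p=\Phi(\mathbf p)$. At any other point, the prototype step strictly decreases the objective function and the membership step does not increase it. Finally, differentiate $\sum w_{ij}(\mathbf p)\nabla d_{ij}(\Phi(\mathbf p))=0$ at a fixed point. By (9) and (10), this gives $A\,D\Phi=(\alpha+1)B$. ■

**Proof of Lemma 3:** The set of pairs $(\alpha,x)$ with the stated properties is definable. Suppose that infinitely many $\alpha$ occur. By (O3), there is an analytic curve $x(\alpha)$ of such solutions over an open interval.

We work in the field of meromorphic functions on this interval, where $\alpha$ is the identity function. Put

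$$z=\log g(x),\qquad y=e^{\alpha z},\qquad K=\mathbb R(x,y),\qquad r=\operatorname{trdeg}_{\mathbb R}K .$$

The polynomial $\det M(x,y,\tau)\in K[\tau]$ is nonzero and has the root $\alpha$. Hence **$\alpha$ is algebraic over $K$**.

Consider the pairs $(a,b)\in\mathbb Q^N\times\mathbb Q^N$ for which $a^\top z+\alpha\,b^\top z$ is constant. Let the rows of an integer matrix $[P\ \ Q]$ form a basis of this space, and let $s$ be their number. Then

$$(P+\alpha Q)z\ \text{ is a constant vector.} \tag{11}$$

Let $\rho$ be the rank of $P+\tau Q$ for an indeterminate $\tau$. We derive two incompatible bounds on $r$.

*Lower bound.* Modulo constants, the $2N$ functions $z_\nu,\alpha z_\nu$ span a rational vector space of dimension $2N-s$. They and their exponentials $g_\nu(x),y_\nu$ lie in $K(\alpha,z)$. Theorem 1 gives

$$\operatorname{trdeg}_{\mathbb R}K(\alpha,z)\ge2N-s+1 .$$

This also holds if $s=2N$, because $\alpha$ is not constant.

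The function $\alpha$ is transcendental over $\mathbb R$, so $P+\alpha Q$ has rank $\rho$. By (11), $K(\alpha,z)$ is generated over $K(\alpha)$ by $N-\rho$ of the $z_\nu$. Since $\alpha$ is algebraic over $K$, the transcendence degree above is at most $r+N-\rho$. Therefore

$$r\ge N-s+\rho+1. \tag{12}$$

*Upper bound.* The $\mathbb R$-linear derivations $\partial:K\to K$ form a $K$-vector space of dimension $r$. Each is determined by $(\xi,\eta)=(\partial x,\partial y)$. Apply $\partial$ to $F(x,y)=0$ and to the monomials $g(x)^ay^b$ belonging to the rows of $[P\ \ Q]$, which are constant by (11). This gives

$$F_x\xi+F_y\eta=0,\qquad P\,\frac{Dg\,\xi}{g}+Q\,\frac{\eta}{y}=0. \tag{13}$$

So the solution space $V$ of the linear system (13), taken over $K(\tau)$, has dimension at least $r$. Define

$$\theta:V\to K(\tau)^N,\qquad\theta(\xi,\eta)=\frac\eta y-\tau\,\frac{Dg\,\xi}{g}.$$

If $\theta(\xi,\eta)=0$, the first equation in (13) becomes $M(x,y,\tau)\xi=0$. Then $\xi=0$, and hence $\eta=0$. Thus $\theta$ is injective.

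The second equation in (13) gives $Q\,\theta(\xi,\eta)=-(P+\tau Q)(Dg\,\xi/g)$. Hence $\theta(V)$ lies in the kernel of the map

$$K(\tau)^N\to K(\tau)^s/\operatorname{im}(P+\tau Q)$$

induced by $Q$. This map is onto, because $[P+\tau Q\ \ Q]$ has rank $s$. Its kernel therefore has dimension $N-(s-\rho)$. We conclude that $r\le N-s+\rho$, contradicting (12). ■

**Proof of Theorem 2:** In case (3), apply Lemma 3 with the unknowns $x=(\mathbf p,\lambda)$, where $\lambda_j>0$, and with

$$g_{ij}=\frac{\lambda_j}{d_{ij}(\mathbf p)},\qquad F=\Big(\sum_{i,j}y_{ij}g_{ij}\nabla d_{ij},\ \ \Big(\sum_iy_{ij}-1\Big)_j\Big).$$

Neither $g$ nor $F$ involves $m$. By (3), (5) and (7), the solutions with $y=g^\alpha$ correspond to the critical points of $J$, and $y_{ij}=u_{ij}$.

Write a variation of $x$ as $(\xi,(\lambda_j\nu_j)_j)$. It changes $\log g_{ij}$ by $\nu_j-\ell_{ij}$. At a solution, $M(x,y,\tau)$ therefore maps it to

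$$\Big(A\xi+(\tau+1)\sum_{i,j}w_{ij}(\nu_j-\ell_{ij})\nabla d_{ij},\ \ \big(\tau(\nu_j-\bar\ell_j)\big)_j\Big).$$

By (10), for $\tau\ne0$ the matrix $M(x,y,\tau)$ is singular exactly when $A-(\tau+1)B$ is. If $A$ is nonsingular, the value $\tau=-1$ shows that $\det M(x,y,\cdot)$ is not the zero polynomial. At $\tau=\alpha$ it vanishes exactly when $\nabla^2J$ is singular. By Lemma 3, this happens for only finitely many $\alpha$.

In case (4), take $x=\mathbf p$ and $g_{ij}=1/d_{ij}$, and keep only the first block of $F$. Then $M=A-(\tau+1)B$, and the same argument applies.

For the remaining $m$, the critical points in question are isolated and form a definable set. By (O1), there are finitely many. ■

The next lemma is the standard cone argument from stable manifold theory; compare [18, 19].

**Lemma 4** *Let $\Phi$ be $C^1$ near a fixed point $\mathbf p^*$, and let $L=D\Phi(\mathbf p^*)$ have an eigenvalue of modulus greater than $1$. Then $\mathbf p^*$ has an open neighbourhood $\mathcal N$ such that the points whose whole orbit stays in $\mathcal N$ form a null set.*

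**Proof of Lemma 4:** Split $\mathbb R^k=V_1\oplus V_2$ according to the eigenvalues of modulus $>1$ and $\le1$. Choose $1<a<b$ and norms with $\|L\xi\|\ge b\|\xi\|$ on $V_1$ and $\|L\xi\|\le a\|\xi\|$ on $V_2$. Use their maximum on $\mathbb R^k$. Let $\mathcal N$ be a ball on which $\Phi-L$ has Lipschitz constant $\eta<(b-a)/2$.

Suppose that two points of $\mathcal N$ differ by $(\xi_1,\xi_2)$ with $\|\xi_2\|\le\|\xi_1\|$. The difference of their images satisfies

$$\|\xi_1'\|\ge(b-\eta)\|\xi_1\|\ge(a+\eta)\|\xi_1\|\ge\|\xi_2'\| .$$

Since $b-\eta>1$, both orbits can stay in $\mathcal N$ only if the points coincide. The set in question is Borel and meets each translate of $V_1$ at most once. By Fubini's theorem it is null. ■

The Jacobian of $\Phi$ may be singular everywhere. For FCM this happens whenever $n(c-1)<c\cdot\mathrm{DIM}$, since $\Phi$ factors through $\mathcal U$. We therefore need the following consequence of the constant rank theorem.

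**Lemma 5** *Let $\Omega$ be an open subset of full measure in an open set $\mathcal P\subset\mathbb R^k$. Let $\Phi:\mathcal P\to\mathcal P$ and $h:\Omega\to\mathbb R^l$ be $C^1$ on $\Omega$, and put $r=\max\operatorname{rank}Dh$. Suppose that for almost every $\mathbf p\in\Omega$,*

$$\Phi(\mathbf p)\in\Omega\quad\text{and}\quad\operatorname{rank}D(h\circ\Phi)(\mathbf p)=r. \tag{14}$$

*If $Z$ is null and $Z\cap\Omega=O\cap h^{-1}(S)$ for an open set $O$ and some set $S$, then $\Phi^{-1}(Z)$ is null.*

**Proof of Lemma 5:** Let $\mathbf p\in\Phi^{-1}(Z)\cap\Omega$ satisfy (14). Then $h$ has constant rank $r$ near $\Phi(\mathbf p)$. Choose a coordinate box around $\Phi(\mathbf p)$, inside $O\cap\Omega$, in which $h$ depends only on the first $r$ coordinates $\sigma$. In this box $Z=\sigma^{-1}(S')$, and $S'\subset\mathbb R^r$ is null because $Z$ is null. (For $r=0$ this means that $S'$ is empty.)

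By (14), $\sigma\circ\Phi$ is a submersion near $\mathbf p$. So $\Phi^{-1}(Z)$ is null near $\mathbf p$. Countably many such neighbourhoods cover almost all of $\Phi^{-1}(Z)$. ■

**Proof of Theorem 3:** By Lemma 2, $A$ is positive definite at every critical point. Theorem 2 shows that $E$ is finite. For $m\notin E$ the fixed points are isolated, hence finite in number by (O1).

(a) By (8), $D\Phi$ is self-adjoint and nonnegative for the inner product given by $A$. If $\nabla^2J$ is positive definite, all eigenvalues of $D\Phi$ lie in $[0,1)$. The point is then attractive and a strict local minimum. Otherwise $\nabla^2J$ has a negative eigenvalue and $D\Phi$ has an eigenvalue greater than $1$. The point is then neither attractive nor a local minimum.

(b) Suppose that the sequence has an accumulation point $\mathbf p^*\in\mathcal P$. The values of $J$ decrease to $J(\mathbf p^*)$. By continuity, $J\circ\Phi=J$ at every accumulation point, so all accumulation points are fixed.

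Choose a compact ball around $\mathbf p^*$ in $\mathcal P$ that contains no other fixed point. The iterates that lie in this ball tend to $\mathbf p^*$, and so do their successors. Hence the sequence eventually stays in the ball and converges.

(c) Let $\mathbf p^*$ be one of the finitely many saddle points. Take $\mathcal N$ from Lemma 4 and put

$$Z_t=\{\mathbf p:\ \Phi^s(\mathbf p)\in\mathcal N\text{ for all }s\ge t\}. \tag{15}$$

Then $Z_0$ is null and $Z_{t+1}=\Phi^{-1}(Z_t)$. Every point whose orbit converges to $\mathbf p^*$ lies in some $Z_t$.

The maximal rank of $D\Phi^t$ does not increase with $t$, so it is the same for some $T$ and $T+1$. An analytic map on a connected open set attains its maximal rank almost everywhere. Thus (14) holds with $\Omega=\mathcal P$ and $h=\Phi^T$.

In (15), the conditions with $s<T$ define an open set, and the others depend only on $h(\mathbf p)$. By Lemma 5 and induction, every $Z_t$ is null.

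For initial memberships, apply the same argument to the analytic map $U\mapsto\mathcal U(\pi([u_{ij}^m]))$. Its domain is an open convex subset of an affine space. At $\mathcal U(\mathbf p^*)$, its derivative has the same nonzero eigenvalues as $D\Phi(\mathbf p^*)$, since it is the product of the same two matrices in reverse order. ■

**Proof of Corollary 1:** The centres remain in the convex hull of $X$. Positive definite matrices with determinant $1$ and norm at most a given bound form a compact set. The basin of an attractive fixed point is open. With these observations, the convergence claims follow from Lemma 1 and Theorem 3.

For fixed $n$, $c$ and $\mathrm{DIM}$, the sets $E$ form a definable family, parametrized by the data and the constants of the algorithm. The bound on $|E|$ follows from (O2). ■

## B Proofs concerning Vanishing Distances

In this appendix $\varepsilon=0$, $\mathcal P=\mathbb R^{c\cdot\mathrm{DIM}}$, and $\Omega$ is the set of $\mathbf p$ that occupy no data point. The iterates of $\Phi$ need not be analytic on a connected set, so (14) requires a different proof.

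**Lemma 6** *If $X$ affinely spans $\mathbb R^{\mathrm{DIM}}$, then for all but finitely many $m$, condition (14) holds almost everywhere with $h=\mathcal U$.*

**Proof of Lemma 6:** We merge equal data points. Thus $x_1,\dots,x_n$ are distinct, and the sums in $\pi$, $A$ and $B$ carry multiplicities.

Let $R(\mathbf p)$ be the matrix of $\xi\mapsto(\ell_{ij}-\ell_{1j})_{i,j}$. It is rational in $\mathbf p$ and independent of $m$. By (6) and (9),

$$\ker D\mathcal U=\ker R=\ker B .$$

Hence $r=\max\operatorname{rank}R$. The fuzzifiers for which (14) fails on a set with nonempty interior form a definable set. By (O1), it suffices to show that this set contains no irrational number. So let $\alpha$ be irrational, and fix a ball in $\Omega$.

*Step 1: the functions $\mathbf p$ and $w_{ij}(\mathbf p)$ are algebraically independent on the ball.* Put $y_{ij}=d_{ij}^{-\alpha}$ and $S_j=\sum_iy_{ij}$.

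The functions $\log d_{ij}$ are linearly independent over $\mathbb R$ modulo constants, since their gradients are rational functions with different poles. Their Jacobian has rank $c\cdot\mathrm{DIM}$, because $X$ spans. Apply Theorem 1 to $\log d_{ij}$ and $-\alpha\log d_{ij}$. It shows that the $c\cdot\mathrm{DIM}+2cn$ functions $\mathbf p$, $\log d_{ij}$, $y_{ij}$ are algebraically independent.

Next suppose that $\sum b_j\log S_j+\sum a_{ij}\log d_{ij}$ is constant, with real coefficients. Taking the gradient in $p_1$ shows that

$$\sum_jb_j\,\frac{y_{1j}}{S_j}\,\nabla_{p_1}\log d_{1j}$$

is rational in $\mathbf p$. The $y_{ij}$ are independent variables over $\mathbb R(\mathbf p)$, and $c\ge2$. Formal differentiation in $y_{1j}$ therefore gives $b_j=0$. Then all $a_{ij}$ vanish as well.

We may now apply Theorem 1 again, with $\log S_j$ and $-\alpha^{-1}\log S_j=\log\lambda_j$ added. It shows that the $c\cdot\mathrm{DIM}+2cn+2n$ functions $\mathbf p$, $\log d_{ij}$, $y_{ij}$, $\log S_j$, $\lambda_j$ are algebraically independent.

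We have $w_{ij}=y_{ij}\lambda_j/(S_jd_{ij})$. With $y$ and $\lambda$ as free variables, this formula attains every positive $w$: take $y_{ij}=w_{ij}d_{ij}$ and $\lambda_j=S_j$. So no nonzero polynomial in $(\mathbf p,w)$ vanishes identically on $(\mathbf p,w(\mathbf p))$.

*Step 2: the rank condition.* By (5), $u_{ij}=w_{ij}d_{ij}/\sum_lw_{lj}d_{lj}$. Together with (9), this expresses $R(\Phi(\mathbf p))D\Phi(\mathbf p)$ as a rational matrix function $\Gamma(\mathbf p,w)$, evaluated at $w=w(\mathbf p)$.

We evaluate $\Gamma$ at a different argument. As $w$ ranges over all positive weights, $\pi(w)$ covers the interior of $(\operatorname{conv}X)^c$. Choose $w$ such that $\mathbf q=\pi(w)$ lies in $\Omega$ and $R(\mathbf q)$ has rank $r$. The calculation leading to (8) gives

$$\Gamma(\mathbf q,w)=(\alpha+1)R(\mathbf q)A^{-1}B,$$

where $A$ and $B$ are formed with $\lambda_j=\sum_iw_{ij}d_{ij}$ and $u_{ij}=w_{ij}d_{ij}/\lambda_j$. Again $\ker B=\ker R(\mathbf q)$. If $\Gamma(\mathbf q,w)\xi=0$, then $\xi^\top BA^{-1}B\xi=0$, and so $B\xi=0$. Hence $\Gamma(\mathbf q,w)$ has rank $r$.

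Thus some $r\times r$ minor of $\Gamma$ is a nonzero rational function of $(\mathbf p,w)$, and so is each $d_{ij}(\pi(w))$. By Step 1, their numerators and denominators become nonzero analytic functions when we substitute $w=w(\mathbf p)$. These vanish only on a null subset of the ball. ■

**Proof of Theorem 4:** (a) Put $W_i=\sum_jw_{ij}$ and

$$G_i(\mathbf p)=\sum_jw_{ij}(p_i-x_j)=W_i\,(p_i-\Phi_i(\mathbf p)). \tag{16}$$

Each summand of $G_i$ is continuous. Indeed, $p_i-x_j\to0$ when $p_i$ approaches $x_j$, and $w_{ij}\to0$ when only other prototypes do.

Let $\delta$ be the least distance between distinct data points. For each $i$, some $x_j$ has distance at least $\delta/2$ from all the other $c-1$ prototypes. Hence $W_i>0$ everywhere, and $W_i$ is bounded below by a positive constant on $(\operatorname{conv}X)^c$.

Classify the fixed points according to which prototypes lie on which data points. There are finitely many patterns. Fix a pattern in which some prototype occupies no data point, and call such prototypes free. Hold the other prototypes constant and delete the occupied data points, which have weight $0$ for the free prototypes. At least one data point remains.

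This gives a distance model in the free prototypes with $A$ positive definite. Each fixed point of the pattern is a critical point of this model. By Theorem 2, for all but finitely many $m$ there are finitely many fixed points in total.

Along any iteration sequence,

$$J(\mathbf p)-J(\Phi(\mathbf p))\ge\sum_iW_i\|\Phi_i(\mathbf p)-p_i\|^2 ,$$

so the steps tend to $0$. By (16) and the continuity of $G$, every accumulation point is a fixed point. A bounded sequence with steps tending to $0$ and finitely many accumulation points converges.

(b) Let $\mathbf p^*$ be a fixed point at which each occupied $x_j$ carries exactly one prototype $p_{i(j)}$. If any point is occupied, assume $m<3$.

Replace the column of each occupied $x_j$ by the single entry $d_{i(j)j}+1$. On the set where all remaining entries are positive, this is a distance model. Denote its objective function by $\tilde J$. Its matrix $A$ is positive definite, and its update is $\tilde\Phi(\mathbf p)=\mathbf p-A^{-1}\nabla\tilde J$. At $\mathbf p^*$ its weights are those of FCM, so $\mathbf p^*$ is a critical point of $\tilde J$. Only finitely many such models occur. By Theorem 2, we may assume that $\nabla^2\tilde J(\mathbf p^*)$ is nonsingular.

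For an occupied $x_j$, put $t=\|p_{i(j)}-x_j\|$. Near $\mathbf p^*$ the FCM memberships are

$$u_{i(j)j}=\Big(1+t^{2\alpha}\sum_{l\ne i(j)}d_{lj}^{-\alpha}\Big)^{-1},\qquad u_{lj}=t^{2\alpha}d_{lj}^{-\alpha}\,u_{i(j)j}\quad(l\ne i(j)).$$

The condition $m<3$ means $2\alpha>1$. The corresponding weights are therefore $C^1$, with derivative $0$ at $\mathbf p^*$. Also $\lambda_j=t^2+O(t^{2+2\alpha})$. Consequently $\Phi$ is $C^1$ near $\mathbf p^*$, and

$$D\Phi(\mathbf p^*)=D\tilde\Phi(\mathbf p^*),\qquad J-\tilde J=\text{const}+o(\|\mathbf p-\mathbf p^*\|^2).$$

If $\nabla^2\tilde J(\mathbf p^*)$ is positive definite, then $\mathbf p^*$ is an attractive strict local minimum of $J$, as in Theorem 3(a). Otherwise $D\Phi(\mathbf p^*)$ has an eigenvalue greater than $1$, and we form the sets (15). On $\Omega$, the conditions with $s\ge1$ depend only on $\mathcal U(\mathbf p)$. Lemmas 4, 5 and 6 show that all $Z_t$ are null. Together with (a), this proves (b).

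For the last assertion, suppose that a fixed point occupies $x_j$. The $j$-th summand of every $G_i$ vanishes there, so it is also a fixed point for the data with $x_j$ deleted. Fix the other $n-1\ge c$ data points, and let them be distinct. By (a), for all but finitely many $m$ only finitely many positions of $x_j$ are possible.

The definable set of pairs $(X,m)$ that admit such a fixed point is therefore null. By Fubini's theorem, for almost every $X$ its set of fuzzifiers is null. It is then finite by (O1). ■

## C Proofs concerning the Examples

**Proof of Theorem 5:** Write $\mathbf p=(z-a,z+a)$ with $a>0$, and use the coordinates $z$ and $\tau=a^2+\frac12$. The given point $\mathbf p^*$ is $(z,\tau)=(0,1)$. By (3), $J=\sum_jf(x_j-z,\tau)$, where

$$f(y,\tau)=\frac{y^2+\tau}2-\frac{(2\tau-1)y^2}{y^2+\tau}.$$

At $\tau=1$, with $q=1/(1+y^2)$, we obtain the following exact values. The last column is the sum with multiplicities.

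| | $y=-3$ | $-1$ | $0$ | $1$ | $2$ | sum |
|---|---|---|---|---|---|---|
| multiplicity | 100 | 158 | 701 | 102 | 175 | |
| $f_y=y(1-2q^2)$ | −2.94 | −0.5 | 0 | 0.5 | 1.84 | 0 |
| $f_\tau=-\frac32+3q-q^2$ | −1.21 | −0.25 | 0.5 | −0.25 | −0.94 | 0 |
| $f_{yy}=1+6q^2-8q^3$ | 1.052 | 1.5 | −1 | 1.5 | 1.176 | 0 |
| $f_{y\tau}=-2yq^2(3-2q)$ | 0.168 | 1 | 0 | −1 | −0.416 | 0 |
| $f_{yyy}=-24yq^3(1-2q)$ | 0.0576 | 0 | 0 | 0 | −0.2304 | −34.56 |

Moreover, $f_{\tau\tau}=2y^2q^2(2-q)$ has a positive sum. So $\mathbf p^*$ is a critical point, and its Hessian is positive semidefinite with kernel spanned by $v=(1,1)$. Since $D^3J(v,v,v)=34.56\neq0$, it is not a local minimum.

By (8), $D\Phi$ has the eigenvalue $1$ with eigenvector $v$, and an eigenvalue $\rho\in[0,1)$ with an $A$-orthogonal eigenvector $v'$. For FCM, $\Phi(\mathbf p)=\mathbf p-A(\mathbf p)^{-1}\nabla J(\mathbf p)$. In the coordinates $\mathbf p=\mathbf p^*+sv+tv'$, the iteration therefore reads

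$$s'=s-\kappa s^2+O(|s|^3+|st|+t^2),\qquad |t'-\rho t|\le K_0(s^2+t^2),$$

where $\kappa=D^3J(v,v,v)/(2v^\top Av)>0$ and $K_0$ is a constant.

Choose $K>K_0/(1-\rho)$. For small $\delta$, points of the open set $\{0<s<\delta,\ |t|<Ks^2\}$ satisfy $0<s'\le s-\kappa s^2/2$ and $|t'|<Ks'^2$. This set is thus invariant, and all its orbits converge to $\mathbf p^*$. ■

**Proof of Theorem 6:** Let $e_0,\dots,e_4$ be the standard basis of $\mathbb R^5$. The data are

| point | $0$ | $\pm e_1,\pm e_2,\pm e_3$ | $\pm e_4$ | $\pm\frac{13}{10}e_0$ |
|---|---|---|---|---|
| multiplicity of each | 9 | 8 | 4 | $\kappa$ |

with a rational $\kappa$ chosen below. Multiplying all multiplicities by the denominator of $\kappa$ does not change $\Phi$. A superscript $\circ$ refers to the data without the origin. Apart from $1.3$, decimals are rounded values of the quantities defined.

*Step 1: the fixed point.* Let $\mathbf p(a)=(0,0,0,ae_0,-ae_0)$. The origin contributes nothing to (16) at $\mathbf p(a)$. The function $J^\circ$ is invariant under the following symmetries:

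- sign changes of $e_1,\dots,e_4$;
- permutations of $p_1,p_2,p_3$;
- the sign change of $e_0$ combined with the exchange of $p_4$ and $p_5$.

Hence $\mathbf p(a)$ is a fixed point exactly when $\frac{d}{da}J^\circ(\mathbf p(a))=0$.

Take $m=2$ and $a=1$. The points $\pm e_1,\dots,\pm e_4$ have total multiplicity $56$, memberships $(\frac14,\frac14,\frac14,\frac18,\frac18)$ and $\lambda=\frac14$. The point $1.3\,e_0$ has memberships

$$(u_0,u_0,u_0,u_+,u_-)=(4761,4761,4761,89401,1521)/105205 .$$

With $\omega=\kappa u_+^2$, the fixed point condition is

$$\tfrac3{10}\,\omega\big(1-(3/23)^3\big)=\tfrac78 .$$

This defines $\kappa$, and $\omega\approx2.9232$. The total weights are

$$W^\circ_{1,2,3}=\tfrac72+2\omega(3/13)^4\approx3.517,\qquad W^\circ_{4,5}=\tfrac78+\omega\big(1+(3/23)^4\big)\approx3.799 .$$

*Step 2: the quadratic forms.* Put $C=\frac{\alpha+1}2B^\circ$, so that $\nabla^2J^\circ=2(W^\circ-C)$. Let $\hat W$ be the diagonal matrix with $\hat W_i=W_i^\circ+9\cdot3^{-m}$ for $i\le3$ and $\hat W_i=W_i^\circ$ for $i=4,5$.

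By symmetry, $C$ and $\hat W$ preserve the following four subspaces, whose direct sum is $\mathbb R^{25}$. We evaluate (6) on each of them at $m=2$.

- *Transversal:* all $\xi_i\perp e_0$. Bounding each variance in (6) by the second moment gives
 $$\xi^\top C\xi\le4\sum_{i\le3}\|\xi_i\|^2+\tfrac12\sum_{i\ge4}\|\xi_i\|^2 .$$
 So the eigenvalues of $\hat W^{-1}C$ on this subspace lie in $[0,8/9]$.
- *Splitting:* $\xi=(t_1,t_2,t_3,0,0)e_0$ with $\sum t_i=0$. Here $C$ is multiplication by $8\omega(3/13)^4\approx0.066$.
- *Even:* $\xi=(0,0,0,s,-s)e_0$. Here
 $$\xi^\top C\xi=\Big(\tfrac{21}8+8\omega\big[3u_0+u_-(\tfrac{26}{23})^2+3u_0(\tfrac3{23})^4\big]\Big)s^2\approx6.233\,s^2$$
 and $\xi^\top\hat W\xi\approx7.598\,s^2$. The eigenvalue is approximately $0.820$.
- *Odd:* $\xi=(z,z,z,s,s)e_0$. Here
 $$\begin{aligned}\xi^\top C\xi&=\tfrac72s^2+8\omega\Big[3u_0\big(s-\tfrac{3z}{13}\big)^2+u_-\big(\tfrac{20s}{23}\big)^2+3u_0\tfrac9{529}\big(\tfrac{3s}{23}-\tfrac{3z}{13}\big)^2\Big]\\&\approx0.172\,z^2-1.469\,zs+6.931\,s^2\end{aligned}$$
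 and $\xi^\top\hat W\xi\approx13.550\,z^2+7.598\,s^2$. The eigenvalues are $\rho\approx0.918$ and approximately $0.007$. Since the mixed term is nonzero, the eigenvector $v$ of $\rho$ has $z\ne0$.

The even subspace shows that $\frac{d^2}{da^2}J^\circ(\mathbf p(a))>0$ at $a=1$. By the implicit function theorem, there is a fixed point $\mathbf p^*=\mathbf p(a(m))$ for all $m$ near $2$. All quantities above depend continuously on $m$.

*Step 3: $\mathbf p^*$ is a saddle point.* Let $\xi=(e_1,-e_1,0,0,0)$. Along this direction $p_3$ stays at the origin, so $J=J^\circ$. At $m=2$ we have $\xi^\top C\xi=8$, and therefore

$$J(\mathbf p^*+t\xi)-J(\mathbf p^*)=(2W_1^\circ-8)\,t^2+O(t^3).$$

The coefficient of $t^2$ is negative, and it stays negative for $m$ near $2$.

*Step 4: the iteration near the ray through $v$.* Let $\xi$ lie in a narrow cone around $v$, so that $\xi_1,\xi_2,\xi_3\ne0$. Put

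$$\sigma_i(\xi)=\frac{\|\xi_i\|^{-2\alpha}}{\sum_{l\le3}\|\xi_l\|^{-2\alpha}}\quad(i\le3),\qquad\sigma_4=\sigma_5=0 .$$

At $\mathbf p^*+\xi$, each copy of the origin has weight $\sigma_i^m+o(1)$ for $i\le3$ and weight $O(\|\xi\|^{2\alpha+2})$ for $i=4,5$. Moreover, $G^\circ=(W^\circ-C)\xi+O(\|\xi\|^2)$. Substitution into (16) gives

$$\Phi(\mathbf p^*+\xi)=\mathbf p^*+\Psi(\xi)+o(\|\xi\|),\qquad\Psi_i(\xi)=\frac{(C\xi)_i}{W_i^\circ+9\sigma_i(\xi)^m}. \tag{17}$$

The map $\Psi$ is positively homogeneous of degree $1$ and smooth near $v$, and $\Psi(v)=\rho v$.

For $i\le3$, the derivative of $\log\sigma_i$ at $v$ in direction $\eta$ is $-2\alpha\,e_0^\top(\eta_i-\bar\eta)/z$, where $\bar\eta=(\eta_1+\eta_2+\eta_3)/3$. Let $\Pi$ be the orthogonal projection onto the splitting subspace. Then

$$D\Psi(v)=\hat W^{-1}\big(C+2\alpha m\,\rho\,3^{2-m}\,\Pi\big).$$

At $m=2$, the splitting eigenvalue is approximately $(0.066+4\rho)/4.517\approx0.828$. The other eigenvalues are those of Step 2. So for all $m$ near $2$, the number $\rho\in(0,1)$ is a simple eigenvalue of $D\Psi(v)$, and all other eigenvalues have smaller modulus.

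*Step 5: an attracted open set.* Write $\xi=tv+\eta$, with $\eta$ in the $D\Psi(v)$-invariant complement of $v$. Choose a norm there with $\|D\Psi(v)\eta\|\le\rho'\|\eta\|$, where $\rho'<\rho$. For $\|\eta\|<\gamma t$, formula (17) and homogeneity give

$$t'=\big(\rho+O(\gamma^2)+o(1)\big)t,\qquad\|\eta'\|\le\big(\rho'\gamma+O(\gamma^2)+o(1)\big)t\qquad(t\to0).$$

Choose first $\gamma$ and then $\delta$ small. The open set $\{0<t<\delta,\ \|\eta\|<\gamma t\}$ is then invariant, and $t$ decreases geometrically on it. All its orbits converge to $\mathbf p^*$. ■
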